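# Which Data-Induced Norms Generalize Optimally?

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, preconditioned gradient descent maximizes the margin in a norm determined by its preconditioner. If this norm is fixed in advance, the classifier has the optimal test error $O(d/n)$ from $n$ examples in $d$ dimensions. We determine what happens when the norm is computed from the training set. We first prove the optimal high-probability bound for the norms with matrix $Q_0+\tau\hat\Sigma$, where $\hat\Sigma$ is the empirical covariance. We then prove a converse: for $d\ge5$, every other smooth function of $\hat\Sigma$, up to scale, has worst-case error $\Omega(\log\log n/n)$. Finally, we prove a matching upper bound for every norm obtained from sample averages by a semialgebraic formula. In particular, whitening the features preserves optimality, whereas dividing each feature by its root mean square gives a worst-case error of $\Theta(\log\log n/n)$ in each fixed dimension $d\geq5$.

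## 1 Introduction

Many hyperplanes fit a separable training set, and the optimizer decides which one is returned. With the exponential loss, gradient descent selects the direction of maximum $\ell_2$-margin [2]. Preconditioned gradient descent (PGD) with preconditioner $P$ selects the direction of maximum margin in the norm with matrix $Q=P^{-1}$ [1, 3].

Vaswani et al. [1] observed that every separating hyperplane maximizes the margin in some quadratic norm, and asked which norm one should want. From a Rademacher bound, they argued for the norm induced by the empirical covariance $\hat\Sigma$. This gives the relative margin of Shivaswamy and Jebara [4].

That Rademacher bound treats the norm as fixed, and so do the sharp bounds now known for max-margin classifiers. A data-induced norm uses the sample twice, once to choose the geometry and once to choose the hyperplane. The same happens whenever features are rescaled before training a support vector machine.

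We determine the cost of this reuse. Among all smooth functions of $\hat\Sigma$, the norm proposed in [1], the fixed norms and their mixtures are the only ones with the optimal rate. All other smooth semialgebraic choices lose the same factor, $\log\log n$.

### 1.1 Background and Contributions

We consider homogeneous linear classifiers and arbitrary separable distributions. No learner can guarantee an error of smaller order than $(d+\log(1/\delta))/n$ with probability $1-\delta$ [5]. Every separating hyperplane achieves this up to a factor $\log(n/d)$ [6], and some separating hyperplanes lose that factor [7]. By the observation of [1], an unrestricted data-dependent norm can therefore lose it too.

**Relative-margin norms**: For a fixed norm, the expected error $O(d/n)$ goes back to [8]. The optimal high-probability bound follows from scenario optimization [9] or stable compression [10]; see [11, 12] for recent refinements. These arguments use the fact that deleting a point other than a support vector leaves the solution unchanged. This fails when every point contributes to the norm. In Section 2, we prove the optimal bound for all norms $Q_0+\tau\hat\Sigma$.

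**General functions of the covariance**: Diagonal approximations and fractional powers are common substitutes for $\hat\Sigma$. In Section 3, we show that they lose optimality, as does every smooth rule outside the family above. The lower bound of [7] lets an adversary inspect the sample and choose a bad hyperplane. Here the algorithm is prescribed, and only the distribution is adversarial.

**Norms computed from sample averages**: To our knowledge, the best general guarantee for these norms was the bound of [6]. In Section 4, we replace its $\log n$ by $\log\log n$, which matches our lower bound. This iterated logarithm has a different origin from the one in [7], which comes from uniformity over risk levels.

For fixed $d\ge5$, the resulting rates are as follows.

| Norm | Worst-case expected error | Source |
|---|---|---|
| Fixed in advance | $\Theta(1/n)$ | [5, 8] |
| $Q_0+\tau\hat\Sigma$, up to scale | $\Theta(1/n)$ | Theorem 1 |
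| Any other smooth semialgebraic function of $\hat\Sigma$ | $\Theta(\log\log n/n)$ | Theorems 2 and 3 |
| Worst function of the sample | $\Theta(\log n/n)$ | [1, 6, 7] |

## 2 Relative-margin norms

We observe $n$ independent examples $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$ and write $z=yx$. The distribution is *separable* if some $w^*$ satisfies $\langle w^*,z\rangle>0$ almost surely. We assume nothing about margins or moments. Define

$$\operatorname{err}(w)=\mathbb P(\langle w,z\rangle\le0),\qquad V(w)=\mathbb P(\langle w,z\rangle<1),\qquad \hat\Sigma=\frac1n\sum_{i=1}^n z_iz_i^\top .$$

Thus $\operatorname{err}\le V$. As in [1], the covariance is uncentered. The max-margin classifier in the norm $Q$ solves

$$\min_w\ w^\top Qw\quad\text{s.t.}\quad\langle w,z_i\rangle\ge1\ \text{ for all } i. \tag{1}$$

A *rule* is a measurable map $\Sigma\mapsto Q(\Sigma)$ from positive semidefinite to positive definite matrices. Its risk $R_n(Q)$ is the supremum, over separable distributions, of the expected error of (1) with $Q=Q(\hat\Sigma)$. Multiplying a rule by a positive scalar function does not change the classifier.

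We begin with the *relative-margin norms* $Q_0+\tau\hat\Sigma$. The choice $Q_0=0$ whitens the data, and $Q_0=\lambda I$ gives regularized whitening. For these norms we allow the matrix to be singular.

**Theorem 1.** *Let $Q_0\succeq0$ and $\tau\ge0$ be fixed, with $\tau>0$ or $Q_0\succ0$. Let $\hat w$ be any measurable solution of (1) with $Q=Q_0+\tau\hat\Sigma$. For every separable distribution and every integer $k\ge1$,*

$$\mathbb E\,V(\hat w)^k\le\binom{d+k}{k}\Big/\binom{n+k}{k}.$$

*In particular, $\mathbb E\operatorname{err}(\hat w)\le\frac{d+1}{n+1}$, and with probability at least $1-\delta$,*

$$\operatorname{err}(\hat w)\le\frac{e\,\big(d+\lceil\log(1/\delta)\rceil\big)}{n}.$$

The proof is in Appendix A. It uses the identity $w^\top\hat\Sigma w=\frac1n\sum_i\langle w,z_i\rangle^2$, also exploited in [4, 13]. A point contributes to this norm only through its margin, which is the quantity appearing in its constraint. This lets us count the ways in which $k$ deleted points can all violate the margin. Deletion counts are used for the Euclidean norm in [12].

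## 3 General functions of the covariance

Write $DQ(\Sigma)[H]$ for the derivative of a rule in the direction $H$. We say that the rule *leaks* at $\Sigma$ if there are nonzero vectors $w\perp z$ such that

$$DQ(\Sigma)[zz^\top]\,w\ \text{ is not a multiple of }\ Q(\Sigma)\,w .$$

The vector $Qw$ is normal to the norm ball at $w$. A leak therefore means that a training point on the decision boundary of $w$ tilts the ball at $w$. Relative-margin norms do not leak, since $zz^\top w=0$. The next lemma shows that this property characterizes them.

**Lemma 1.** *Let $d\ge3$, and let $Q$ be $C^1$ on a nonempty open convex set $\mathcal O$ of positive definite matrices. If $Q$ leaks nowhere in $\mathcal O$, then there are a symmetric $Q_0$ and $\tau\in\{0,1\}$ such that $Q(\Sigma)$ is a multiple of $Q_0+\tau\Sigma$ for all $\Sigma\in\mathcal O$. If $\mathcal O$ is the whole positive definite cone, one can take $Q_0\succeq0$, and $Q_0\succ0$ when $\tau=0$.*

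A single leak can steer the classifier towards a point that is missing from the sample. Let $\mathcal N$ be the set of count vectors $N\in\{0,\dots,m\}^m$ with a zero entry, and let $a(N)$ be the position of the first zero.

**Lemma 2.** *Let $d\ge5$, and suppose that $Q$ is $C^1$ near $\Sigma_0\succ0$ and leaks at $\Sigma_0$. For all $m,n\ge2$ there are vectors $u_1,\dots,u_d$, $v_1,\dots,v_m$ and $(g_N)_{N\in\mathcal N}$, all in one open halfspace through the origin, with the following property.*

*Let $N\in\mathcal N$, and let $S$ consist of one copy of each $u_j$, $N_j$ copies of each $v_j$, and between $1$ and $n$ copies of each $g_{N'}$. Then the max-margin classifier of $S$ in the norm $Q(\frac1n\sum_{z\in S}zz^\top)$ misclassifies $v_{a(N)}$.*

In this construction, the covariance records how often each $v_j$ was drawn, and the constraints $g_N$ act as a lookup table that decodes the record. A sample of size $n$ can contain the whole table when $m\approx\sqrt{\log n}$. Among $m$ points of probability $(\log m)/n$, one is missing with constant probability. This gives the lower bound, proved in Appendix B along with both lemmas.

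**Theorem 2.** *Let $d\ge5$, and let $Q$ be $C^1$ on a nonempty open convex set $\mathcal O$ of positive definite matrices. Suppose there is no pair $(Q_0,\tau)$ such that $Q(\Sigma)$ is a multiple of $Q_0+\tau\Sigma$ throughout $\mathcal O$. Then, for all $n\ge n_0(d)$,*

$$R_n(Q)\ge\frac{e^{-d}}{5}\cdot\frac{\log\log n}{n}.$$

Neither the constant nor $n_0(d)$ depends on the rule. Moreover, smoothness is needed only on one open set.

## 4 Norms computed from sample averages

We now show that the loss is no larger than $\log\log n$ for a much wider class of norms. Let $\phi:\mathbb R^d\times\{-1,1\}\to\mathbb R^q$ be any measurable map, and consider the norm

$$Q\Big(\frac1n\sum_{i=1}^n\phi(x_i,y_i)\Big), \tag{2}$$

where $Q$ maps $\mathbb R^q$ to positive definite matrices. We call $Q$ *semialgebraic of complexity $s$* if its graph is a Boolean combination of sign conditions on at most $s$ polynomials of degree at most $s$. This covers formulas built from class means, covariances and higher moments by arithmetic, roots, comparisons and eigenvalue clipping.

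**Theorem 3.** *There is a universal constant $C$ such that the following holds for $d,n,s\ge2$ and $\delta\le1/2$. Let $Q$ be semialgebraic of complexity $s$, and let $\hat w$ solve (1) in the norm (2). For every separable distribution, with probability at least $1-\delta$,*

$$\operatorname{err}(\hat w)\le V(\hat w)\le C\,\frac{d\log\big(dq\log(ns)\big)+\log(1/\delta)}{n}.$$

A union bound over norms would lose a factor $\log n$. Instead, the proof in Appendix C splits the sample into parts $A$ and $B$. For fixed $d,q,s$, the contribution of $B$ to the norm can be replaced by an $O(\log n)$-bit summary chosen without seeing $A$, as in one-way communication under product distributions [14].

We then adapt the density-restoring partition of [15]. It shows that, given the summary, $B$ behaves like a fresh sample outside a region of probability $O(\log n/n)$. Outside this region, the sampling argument of Clarkson and Shor [16] gives error $O(1/n)$. Inside it, $A$ is fresh and has about $\log n$ points, so the bound of [6] loses only $\log\log n$.

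Together, the three theorems give a dichotomy.

**Corollary 1.** *Let $d\ge5$, and let $Q$ be a semialgebraic rule that is $C^1$ on the positive definite cone. Either $Q$ agrees on this cone with a relative-margin norm up to scale, or $R_n(Q)=\Theta(\log\log n/n)$ as $n\to\infty$.*

For the usual rules we can also track the dimension. In the matrix powers below, zero eigenvalues and zero diagonal entries, respectively, are first replaced by $1$.

**Corollary 2.** *Let $Q(\Sigma)=\operatorname{diag}(\Sigma)^\gamma$ with $\gamma\ne0$, or $Q(\Sigma)=\Sigma^\gamma$ with $\gamma\notin\{0,1\}$, where $\gamma$ is rational. There are universal constants $c,n_0>0$ and a constant $C_\gamma$ such that, for $d\ge5$ and $n\ge n_0d$,*

$$c\,\frac{d\log\log(n/d)}{n}\le R_n(Q)\le C_\gamma\,\frac{d(\log d+\log\log n)}{n}.$$

The two sides match when $d\le(\log n)^{O(1)}$. The rule $\operatorname{diag}(\hat\Sigma)$ divides each feature by its root mean square. The rules with $\gamma=1/2$ correspond to Adagrad-type preconditioners formed from the per-example gradients at $w=0$ and then held fixed.

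## 5 Conclusion

The relative margin can be computed on the training data with no loss in the optimal PAC rate, and for $d\ge5$ it is the only smooth use of the covariance with this property. Every other smooth semialgebraic rule loses exactly a factor $\log\log n$ in fixed dimension.

These are worst-case statements. Our hard distributions depend on $n$ and have very small margins, and the results do not rank norms on a given dataset. We leave open whether the $\log d$ term in Corollary 2 is necessary. We also leave open the rate of Adagrad itself, whose limiting norm depends on its whole trajectory [17].

# Supplementary material

**Organization of the Appendix**

- A. Proofs for relative-margin norms
- B. Proofs for general functions of the covariance
- C. Proofs for norms computed from sample averages

We use one standard fact throughout. Suppose $w$ minimizes a differentiable convex function $F$ under finitely many constraints $\langle w,z_i\rangle\ge\theta_i$. By the KKT conditions and Carathéodory's theorem, $\nabla F(w)$ is a nonnegative combination of linearly independent vectors $z_i$ whose constraints are tight. We call their index set a *support set*. It has at most $d$ elements, and $w$ remains optimal when all other constraints are dropped.

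## A Proofs for relative-margin norms

### A.1 Proof of Theorem 1

We use the skew Bollobás inequality [18]. Let $(G_j,I_j)_{j\le t}$ be pairs of sets with $|G_j|\le d$, $|I_j|\le k$ and $G_j\cap I_j=\emptyset$. If $G_i\cap I_j\ne\emptyset$ whenever $i<j$, then $t\le\binom{d+k}{k}$.

Draw $n+k$ independent points. For each $k$-set $I\subseteq[n+k]$, let $w_I$ be the classifier trained on the points outside $I$. Call $I$ *bad* if $\langle w_I,z_i\rangle<1$ for all $i\in I$. Each $I$ is bad with probability $\mathbb E V(\hat w)^k$. It therefore suffices to show that there are at most $\binom{d+k}{k}$ bad sets.

Put $\psi(t)=\max(t,0)^2$ and define the convex function

$$F_I(w)=w^\top Q_0w+\frac\tau n\sum_{i\notin I}\psi(\langle w,z_i\rangle).$$

All training margins of $w_I$ are at least $1$, so $F_I$ agrees with the training objective near $w_I$. Hence there is a support set $G_I$, disjoint from $I$, such that $w_I$ minimizes $F_I$ under the constraints in $G_I$ alone.

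Let $I\ne J$ be bad, and suppose $G_I\cap J=\emptyset$. We claim that $F_I(w_I)<F_J(w_J)$. Since $w_J$ satisfies the constraints in $G_I$,

$$F_I(w_I)\le F_I(w_J)=F_J(w_J)+\frac\tau n\Big(\sum_{i\in J\setminus I}\psi(\langle w_J,z_i\rangle)-\sum_{i\in I\setminus J}\psi(\langle w_J,z_i\rangle)\Big).$$

The two sums have the same positive number of terms. Each term in the first is less than $1$, and each term in the second is at least $1$. This proves the claim when $\tau>0$.

When $\tau=0$, the objective is strictly convex, so equality would force $w_I=w_J$. This is impossible, because a bad set is exactly the set of constraints that its classifier violates.

Now list the bad sets in nonincreasing order of $F_I(w_I)$. By the claim, $G_I\cap J\ne\emptyset$ whenever $I$ precedes $J$. The skew Bollobás inequality gives the required count.

Finally, the moment bound equals $\prod_{j=1}^k\frac{d+j}{n+j}\le(\frac{d+k}{n})^k$. Markov's inequality with $k=\lceil\log(1/\delta)\rceil$ gives the tail bound. ∎

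## B Proofs for general functions of the covariance

### B.1 Proof of Lemma 1

Fix $\Sigma\in\mathcal O$ and $z\ne0$. Since there is no leak, every nonzero vector in $z^\perp$ is an eigenvector of $Q^{-1}DQ[zz^\top]$. This matrix therefore acts on $z^\perp$ as a scalar $\alpha(z)$. The symmetric matrix $DQ[zz^\top]-\alpha(z)Q$ vanishes on $z^\perp$, so

$$DQ[zz^\top]=\alpha(z)Q+\beta(z)zz^\top .$$

For linearly independent $z,z'$, apply $DQ$ to the identity

$$(z+z')(z+z')^\top+(z-z')(z-z')^\top-2zz^\top-2z'z'^\top=0.$$

The terms containing $\alpha$ sum to a multiple of $Q$, and those containing $\beta$ sum to a matrix of rank at most two. Since $d\ge3$, both sums vanish. Comparing the coefficients of $zz^\top$, $z'z'^\top$ and $zz'^\top+z'z^\top$ gives $\beta(z)=\beta(z')$. Thus $\beta$ does not depend on $z$, and by linearity

$$DQ(\Sigma)[H]=\alpha_\Sigma(H)\,Q(\Sigma)+\beta_\Sigma H\qquad\text{for all symmetric }H. \tag{3}$$

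Taking $H$ not parallel to $Q(\Sigma)$ shows that $\beta_\Sigma$ is continuous in $\Sigma$. Then (3) shows the same for $\alpha_\Sigma$.

For $\Sigma,\Sigma'\in\mathcal O$, equation (3) with $H=\Sigma'-\Sigma$ is a linear differential equation along the segment joining them. Solving it gives

$$Q(\Sigma')\in\operatorname{span}\{Q(\Sigma),\Sigma'-\Sigma\}.$$

Hence any two of the lines $\Sigma+\mathbb R\,Q(\Sigma)$ are coplanar, and meet in the projective closure of the space of symmetric matrices. A family of pairwise intersecting projective lines either lies in one plane or has a common point. Our lines cover $\mathcal O$, so they have a common point.

If this point is at infinity, all $Q(\Sigma)$ are multiples of one $Q_0\succ0$. Otherwise, call it $-Q_0$. Then $Q_0+\Sigma$ is a multiple of $Q(\Sigma)$, so it is never indefinite on $\mathcal O$. It is never zero either, since it would then be indefinite nearby. Thus $Q(\Sigma)$ is a multiple of $Q_0+\Sigma$.

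If $Q_0$ has a negative eigenvalue, then $Q_0+\Sigma$ is indefinite for some $\Sigma\succ0$. So $Q_0\succeq0$ when $\mathcal O$ is the whole cone. ∎

### B.2 Proof of Lemma 2

It suffices to work with $\sum_{z\in S}zz^\top$ and multiply all vectors by $\sqrt n$ at the end. Let $w_0$ be the vector $w$ in the definition of the leak, and put

$$\nu(\Sigma)=\frac{Q(\Sigma)w_0}{w_0^\top Q(\Sigma)w_0},\qquad r(z)=D\nu(\Sigma_0)[zz^\top].$$

Since $\langle\nu,w_0\rangle=1$, we have $r(z)\perp w_0$. The leak says that $r$ does not vanish identically on $w_0^\perp$.

**Step 1: directions.** We construct $z_1,\dots,z_m\in w_0^\perp$ and vectors $x_N$, $N\in\mathcal N$, with two properties.

(i) $\langle z_j,x_N\rangle$ is negative for $j=a(N)$ and positive otherwise.

(ii) If $N$ and $N'$ first differ at position $j$, and $N_j<N'_j$, then $\langle r(z_j),x_N\rangle>\langle r(z_j),x_{N'}\rangle$.

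Let $e_1,e_2,e_3\in w_0^\perp$ be orthonormal vectors, specified below. For $0<\epsilon<1/2$, set

$$z_j=\tfrac34\epsilon^{2j}e_1-2\epsilon^je_2+e_3,\qquad p_a=e_1+\epsilon^ae_2+\epsilon^{2a}e_3 .$$

Then

$$\langle z_j,p_a\rangle=\epsilon^{2j}\big((1-\epsilon^{a-j})^2-\tfrac14\big), \tag{4}$$

which is negative for $a=j$ and positive otherwise. Also, $z_j\to e_3$ as $\epsilon\to0$. Let $\rho(N)\in\{1,\dots,|\mathcal N|\}$ be the rank of $N$ in lexicographic order.

*Case 1: $r(z)\notin\mathbb Rz$ for some unit $z\perp w_0$.* Take $e_3=z$, and let $-\ell$ be the component of $r(z)$ orthogonal to $z$. Since $d\ge5$, we can choose $e_1,e_2$ orthogonal to $w_0$, $e_3$ and $\ell$. Then $\langle z_j,\ell\rangle=0$, and $\langle r(z_j),\ell\rangle<0$ for small $\epsilon$. The vectors

$$x_N=p_{a(N)}+\Gamma\rho(N)\ell$$

satisfy (i), and they satisfy (ii) when $\Gamma$ is large.

*Case 2: $r(z)\in\mathbb Rz$ for all $z\perp w_0$.* Since $r(-z)=r(z)$, we can choose $e_3$ so that $r(e_3)$ is a negative multiple of $e_3$. Choose $e_1,e_2$ arbitrarily. For small $\epsilon$, each $r(z_j)$ is a negative multiple of $z_j$. Set

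$$x_N=\rho(N)p_{a(N)}.$$

Property (i) holds. For (ii) we need $\langle z_j,x_N\rangle<\langle z_j,x_{N'}\rangle$, and we know that $\rho(N)<\rho(N')$.

- If $a(N)<j$, then $a(N')=a(N)$, and the inequality follows from the positivity of (4).
- If $a(N)=j$, the left side is negative and the right side is positive.
- If $a(N)>j$, then $a(N')>j$. After division by $\epsilon^{2j}$, the two sides tend to $\frac34\rho(N)$ and $\frac34\rho(N')$.

Thus (ii) holds for small $\epsilon$. In either case, we now fix all these vectors.

**Step 2: recording the counts.** For small $t>0$, let

$$\Sigma_N=\Sigma_0+\sum_{j=1}^m N_jt^jz_jz_j^\top,\qquad Q_N=Q(\Sigma_N),\qquad\nu_N=\nu(\Sigma_N).$$

In the complete directed graph on $\mathcal N$, give the edge $N\to N'$ the length $\langle\nu_N,x_{N'}-x_N\rangle$. We claim that every cycle has positive length when $t$ is small.

Consider a simple cycle $N^1,\dots,N^k,N^{k+1}=N^1$ with $k\ge2$. Let $j$ be the first position at which its members do not all agree. Since $\nu$ is $C^1$,

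$$\nu_{N^i}-\nu_{N^1}=t^j\big((N^i_j-N^1_j)\,r(z_j)+o(1)\big)\qquad(t\to0).$$

The increments of $x$ around the cycle sum to zero. Writing $\xi_i=\langle r(z_j),x_{N^i}\rangle$, the length of the cycle is therefore

$$t^j\Big(\sum_iN^i_j(\xi_{i+1}-\xi_i)+o(1)\Big)=t^j\Big(\sum_{l\ge1}\ \sum_{i:\,N^i_j\ge l}(\xi_{i+1}-\xi_i)+o(1)\Big).$$

For a given $l$, the inner sum is zero if it contains all indices or none. Otherwise it splits into maximal cyclic runs. Each run telescopes to $\xi_{i'}-\xi_i$, where $i$ is its first index and $i'$ is the first index after it. Since $N^{i'}_j<l\le N^i_j$, this difference is positive by (ii). At least one $l$ is of this second kind. There are finitely many simple cycles, so the claim follows. Fix such a $t$.

We next use the standard potential for a cyclically monotone family [19]. Shorten all edges by a positive amount small enough to keep every cycle positive. Let $h_N$ be the resulting shortest-path distance from $N$ to a fixed vertex. The triangle inequality gives

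$$h_{N'}-h_N+\langle\nu_N,x_{N'}-x_N\rangle>0\qquad(N\ne N'). \tag{5}$$

**Step 3: decoding the counts.** For small $\eta>0$, set

$$w_N=w_0+\eta(h_Nw_0+x_N),\qquad \bar g_N=\frac{Q_Nw_N}{w_N^\top Q_Nw_N}.$$

For $N\neq N'$,

$$w_N^\top Q_N(w_{N'}-w_N)=\eta\,(w_0^\top Q_Nw_0)\big(h_{N'}-h_N+\langle\nu_N,x_{N'}-x_N\rangle\big)+O(\eta^2).$$

By (5), this is positive for small $\eta$. Hence $\langle\bar g_N,w_{N'}\rangle>1=\langle\bar g_N,w_N\rangle$, and every $w_N$ belongs to

$$\mathcal K=\{w:\langle\bar g_{N'},w\rangle\ge1\text{ for all }N'\in\mathcal N\}.$$

The vector $w_N$ minimizes $w^\top Q_Nw$ on the halfspace $\langle\bar g_N,w\rangle\ge1$, so it also does so on $\mathcal K$. Moreover, $\langle z_j,w_N\rangle=\eta\langle z_j,x_N\rangle$ has the signs in (i).

Choose an orthonormal basis $f_1,\dots,f_d$ whose members all have positive inner product with $\Sigma_0^{1/2}w_0$. Put $u_j=\Sigma_0^{1/2}f_j$, so that $\sum_ju_ju_j^\top=\Sigma_0$ and $\langle u_j,w_0\rangle>0$. Fix $\eta$ small enough that also $\langle u_j,w_N\rangle>0$ and $\langle\bar g_N,w_0\rangle>0$ for all $j$ and $N$.

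**Step 4: scaling.** Put $v_j=t^{j/2}z_j$ and $g_N=\zeta\bar g_N$, where $\zeta>0$ is small. For small $\eta'>0$, the vector $w_0+\eta'e_1$ has positive inner product with every $u_j$, $v_j$ and $g_N$.

Let $S$ be as in the lemma. Its second-moment sum is $\Sigma_S=\Sigma_N+O(\zeta^2)$, uniformly over the finitely many possible $S$. Let $w'$ minimize $w^\top Q(\Sigma_S)w$ on $\mathcal K$. The minimizer of a positive definite form on a fixed closed convex set is continuous in the form, so $w'\to w_N$ as $\zeta\to0$.

The vector $w'/\zeta$ is optimal under the constraints $g_{N'}$ alone. For small $\zeta$, it also has margin greater than $1$ on every $u_j$ and every $v_j$ with $j\ne a(N)$. Since $v_{a(N)}$ is absent from $S$, it is the max-margin classifier of $S$. Its inner product with $v_{a(N)}$ is negative. ∎

### B.3 Proof of Theorem 2

By Lemma 1, the rule leaks at some point of $\mathcal O$. Apply Lemma 2 with $m=\lfloor\sqrt{\log n}\rfloor$, so that $|\mathcal N|\le(m+1)^m=n^{o(1)}$.

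Give each $u_j$ probability $1/n$ and each $v_j$ probability $(\log m)/n$. Divide the remaining probability equally among the $g_N$. Taking $y$ uniform and $x=yz$ gives a separable distribution.

As $n\to\infty$, all $g_N$ appear with probability $1-o(1)$. By the Poisson approximation to the binomial, the counts of the $u_j$ and $v_j$ are within total variation $(d+m\log m)^2/n=o(1)$ of independent Poisson variables with means $1$ and $\log m$. For these Poisson variables:

- each $u_j$ appears exactly once with joint probability $e^{-d}$;
- some $v_j$ is absent with probability $1-(1-1/m)^m\ge1-1/e$;
- no $v_j$ appears more than $m$ times, with probability $1-o(1)$.

Thus, for $n\ge n_0(d)$, the conclusion of Lemma 2 holds with probability at least $e^{-d}/2$. On that event the error is at least $(\log m)/n\ge\frac{2\log\log n}{5n}$. ∎

## C Proofs for norms computed from sample averages

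### C.1 Proof of Theorem 3

Below, $C$ denotes a universal constant that may change between occurrences. We use three published results.

- **Quantifier elimination [20].** Let a subset of $\mathbb R^q\times\mathbb R^k$ be described by sign conditions on at most $s$ polynomials of degree at most $s$, where $s\ge2$. Its projection onto $\mathbb R^q$ is described by $s^{O(kq)}$ polynomials of degree $s^{O(k)}$.
- **Sign patterns [21].** Any $t$ polynomials of degree at most $D$ on $\mathbb R^q$ realize at most $(CtD)^q$ sign vectors.
- **Nets [6].** Fix a family of sets of VC dimension at most $d+1$, and draw $r$ independent points. With probability at least $1-\eta$, every set in the family that misses the sample has probability at most $C(d\log(2+r/d)+\log(1/\eta))/r$.

**Step 1: a finite pool.** Put $M=4n^2$, $p=n/(4M)$ and $\eta=\delta/24$. Draw a pool of $M$ independent examples.

Let $B\subseteq[M]$ contain each index independently with probability $p$. When $|B|\le n/2$, let $A$ be a list of $n-|B|$ independent uniform indices. Let $\mathcal E$ be the event that $|B|\le n/2$ and all $n$ selected indices are distinct. Markov's inequality and a union bound give $\mathbb P(\mathcal E)\ge\frac12(1-n^2/M)=\frac38$.

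For $c\in\mathbb R^q$ and $T\subseteq[M]$, let $W_c(T)$ solve (1) with matrix $Q(c)$ and constraints $T$. Define

$$U_c(T)=\{j\in[M]:\langle W_c(T),z_j\rangle<1\}.$$

Write $c_A=\frac1n\sum_{i\in A}\phi(x_i,y_i)$, define $c_B$ likewise, and put $U=U_{c_A+c_B}(A\cup B)$.

Conditional on $\mathcal E$, the selected examples form an independent training sample, and the other $M-n$ examples are independent of it. Suppose $V(\hat w)>\varepsilon\ge1/n$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. With that probability, therefore, $|U|\ge\lfloor(M-n)\varepsilon\rfloor\ge M\varepsilon/2$. Hence

$$\mathbb P(V(\hat w)>\varepsilon)\le\tfrac{16}{3}\,\mathbb P\big(|B|\le n/2,\ p|U|\ge n\varepsilon/8\big). \tag{6}$$

From now on, fix a separable pool and consider only outcomes with $|B|\le n/2$. We bound $p|U|$ outside four events, each of probability at most $\eta$.

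**Step 2: a short summary of $B$.** Define the *type* of $c$ to be the list $(U_c(G))_{|G|\le d}$. The type determines $U_c(T)$ for every $T$. Indeed, a support set $G\subseteq T$ has $|G|\le d$ and $U_c(G)\cap T=\emptyset$, and any $G\subseteq T$ with the latter property satisfies $W_c(G)=W_c(T)$.

The statement $j\in U_c(G)$ says that there exist $Q,w,\alpha$ with $Q=Q(c)$, $Qw=\sum_{i\in G}\alpha_iz_i$, $\langle w,z_j\rangle<1$, and

$$\alpha_i\ge0,\qquad\langle w,z_i\rangle\ge1,\qquad\alpha_i(\langle w,z_i\rangle-1)=0\qquad(i\in G).$$

There are at most $d^2+2d$ quantified variables and at most $(M+1)^{d+1}$ pairs $(G,j)$. By quantifier elimination, the type is determined by the signs of at most $\Delta$ polynomials in $c$ of degree at most $\Delta$, where

$$\log\Delta\le Cd^2q\log(dns).$$

Fix the value of $|B|$, which fixes the law of $A$. Call $b,b'\in\mathbb R^q$ *close* if $c_A+b$ and $c_A+b'$ have different types with probability at most $\eta$.

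Suppose that $R\ge2$ vectors are pairwise not close. Draw $t=\lceil2\log R/\eta\rceil$ independent copies of $A$. Since $\binom R2e^{-\eta t}<1$, some outcome distinguishes all pairs. For that outcome, the sign-pattern bound gives $R\le(Ct\Delta^2)^q$. Using $q\log\log R\le q\log(2q)+\frac12\log R$, we obtain

$$\log R\le Cq\log(q\Delta/\eta).$$

For each value of $|B|$, choose a maximal set of pairwise non-close vectors. Let $b(B)$ be a member of this set that is close to $c_B$. The *summary* $(|B|,b(B))$ takes at most $e^L$ values, where

$$L\le(dq)^C\big(\log(ns)+\log(1/\eta)\big).$$

Given $|B|$, the list $A$ is independent of $B$. Except with probability $\eta$, we therefore have

$$U=U':=U_{c_A+b(B)}(A\cup B).$$

**Step 3: partitioning the outcomes of $B$.** For disjoint $K,J\subseteq[M]$, let

$$\mathcal C(K,J)=\{B:K\subseteq B,\ B\cap J=\emptyset\}.$$

For each summary, start with the set $\Omega$ of outcomes having that summary. Choose $(K,J)$ to maximize

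$$\mathbb P(\Omega\mid\mathcal C(K,J))\,e^{-p|J|/2}.$$

Declare $\Omega\cap\mathcal C(K,J)$ a *cell*, remove it from $\Omega$, and repeat until $\Omega$ is empty. Comparing with $K=J=\emptyset$ shows that the cell is nonempty and that $p|J|\le2\log(1/\mathbb P(\Omega))$.

For one summary, the cells created after $\mathbb P(\Omega)$ falls below $\eta e^{-L}$ have total probability below $\eta e^{-L}$. So, except with probability $\eta$, the cell containing $B$ satisfies

$$p|J|\le\Lambda:=2L+2\log(1/\eta). \tag{7}$$

Let $K'\supseteq K$ and $J'\supseteq J$ be disjoint, and put $g=|K'\setminus K|$ and $v=|J'\setminus J|$. Bayes' rule and maximality give

$$\mathbb P(\mathcal C(K',J')\mid\text{cell})=\frac{\mathbb P(\Omega\mid\mathcal C(K',J'))}{\mathbb P(\Omega\mid\mathcal C(K,J))}\,p^g(1-p)^v\le e^{pv/2}p^g(1-p)^v. \tag{8}$$

The partition does not depend on $A$.

**Step 4: violations outside $J$.** Condition on the cell and on $A$. The matrix $Q=Q(c_A+b(B))$ is now fixed. Since the cell determines $|B|$, conditioning on $A$ does not affect (8).

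We first remove ties. Replace the threshold $1$ in constraint $j$ by $1+\theta_j$, for a small generic $\theta\in(0,1)^M$. Write $\widetilde W(T)$ for the perturbed solution and $\widetilde U(w)$ for the set of perturbed constraints that $w$ violates.

As $\theta\to0$, each of the finitely many solutions converges to its unperturbed version. Indeed, it is feasible for the unperturbed problem, and its norm is within a factor $1+\max_j\theta_j$ of optimal. We may thus assume $U'\subseteq\widetilde U(\widetilde W(A\cup B))$ for every $B$ in the cell.

A solution with support set $G$ is the minimum-norm solution of the equalities indexed by $G$, so it is an affine function of $(\theta_i)_{i\in G}$. For generic $\theta$, no constraint outside $G$ is tight at it. Each solution $w$ therefore has a unique support set $G(w)$, and

$$\widetilde W(T)=w\iff G(w)\subseteq T\ \text{ and }\ T\cap\widetilde U(w)=\emptyset .$$

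Consequently, the values $w$ of $\widetilde W(A\cup B)$ partition $\mathcal C(K,J)$ into sets $\mathcal C(K',J')$, with

$$K'=K\cup(G(w)\setminus A),\qquad J'=J\cup\widetilde U(w).$$

Let $g_w=|K'\setminus K|\le d$ and $v_w=|J'\setminus J|$. Computing the probabilities of these parts with inclusion probability $p/4$ in place of $p$ gives

$$\sum_w(p/4)^{g_w}(1-p/4)^{v_w}=1.$$

Since $(1-p)e^{3p/4}\le1-p/4$, inequality (8) yields

$$\mathbb E\big[e^{p|U'\setminus J|/4}\,\big|\,\text{cell},A\big]\le\sum_wp^{g_w}\big((1-p)e^{3p/4}\big)^{v_w}\le4^d .$$

By Markov's inequality, except with probability $\eta$,

$$p|U'\setminus J|\le4d\log4+4\log(1/\eta). \tag{9}$$

**Step 5: violations inside $J$.** Now condition on $B$, and assume (7). This fixes $J$, while $A$ is a list of at least $n/2$ independent uniform indices. We show that, except with probability $\eta$,

$$p|U'\cap J|\le C\big(d\log(2+\Lambda/d)+\log(1/\eta)\big). \tag{10}$$

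This is immediate if $p|J|\le4\log(2/\eta)$. Otherwise, the number of entries of $A$ in $J$ is binomial with mean at least $2p|J|$. By the Chernoff bound, it is at least $r=\lceil p|J|\rceil$, except with probability $\eta/2$.

On that event, the first $r$ such entries are independent and uniform on $J$. The set $U'\cap J$ is cut out by an affine halfspace and contains none of them. The net bound with confidence $\eta/2$, multiplied by $p|J|\le r\le\Lambda+1$, gives (10).

**Step 6: conclusion.** By the bound on $L$,

$$2+\Lambda/d\le(dq)^C\log(ns)\big(1+\log(1/\eta)/d\big).$$

Also, $d\log(1+t/d)\le t$ for $t\ge0$. Adding (9) and (10) shows that, outside events of total probability $4\eta$,

$$p|U|\le C\big(d\log(dq\log(ns))+\log(1/\delta)\big).$$

Since $\frac{16}{3}\cdot4\eta\le\delta$, the theorem follows from (6). ∎

### C.2 Proof of Corollary 1

If the rule is a multiple of some $Q_0+\tau\Sigma$ on the positive definite cone, then it leaks nowhere, because $(Q_0+\tau\Sigma)w$ is unchanged by adding $zz^\top$ to $\Sigma$ with $z\perp w$. By Lemma 1, it is then a relative-margin norm up to scale.

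Otherwise, Theorem 2 gives the lower bound. For the upper bound, apply Theorem 3 with $\phi(x,y)=xx^\top$, extending $Q$ by $I$ outside the positive semidefinite cone, and integrate over $\delta$. ∎

### C.3 Proof of Corollary 2

**Upper bound.** Write $\gamma=a/b$ with integers $a$ and $b\ge1$. The projector $\Pi$ onto $\ker\Sigma$ is determined by $\Pi=\Pi^\top=\Pi^2$, $\Sigma\Pi=0$ and $\Sigma+\Pi\succ0$. The power is then determined by $Q\succ0$ and $Q^b=(\Sigma+\Pi)^a$, with inverses cleared if $a<0$. The same applies to $\operatorname{diag}(\Sigma)$.

Eliminating $\Pi$ gives complexity $s$ with $\log s\le C_\gamma d^{C}$. Theorem 3 with $q\le d^2$ gives the bound.

**Lower bound.** In dimension five, none of these rules is a multiple of $Q_0+\tau\Sigma$. Indeed, comparing two entries on diagonal matrices would force $x\mapsto x^\gamma$ to be affine, so $\gamma\in\{0,1\}$. For $\operatorname{diag}(\Sigma)$, the off-diagonal entries would force $\tau=0$, which is also impossible. By Lemma 1, each five-dimensional rule leaks.

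Let $k=\lfloor d/5\rfloor$ and $m=\lfloor\sqrt{\log(n/k)}\rfloor$. Place a copy of the construction of Lemma 2 in each of $k$ disjoint blocks of five coordinates. Give every $u_j$ probability $1/n$ and every $v_j$ probability $(\log m)/n$. Divide the rest equally among all copies of the $g_N$.

The empirical covariance is block diagonal and the rules act block by block, so (1) separates across blocks. For large $n/k$, each $g_N$ has expected count at least $\sqrt{n/k}$. The calculation in Appendix B.3 then shows that each block contributes error at least $(\log m)/n$ with probability at least $e^{-5}/2$. Summing over the blocks,

$$R_n(Q)\ge\frac{e^{-5}\,k\log m}{2n}\ge c\,\frac{d\log\log(n/d)}{n}.\qquad∎$$
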